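# Causal Identifiability and Elliptic Counterexamples for a Mixture of Additive Noise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Data pooled from several sources can be modeled by a finite mixture of additive noise models (ANM-MM). Hu et al. (2018) argued that the causal direction of such a mixture is usually identifiable. We study noise densities that are analytic in a strip and singular on its edge, a class containing the Student, Cauchy, logistic and generalized hyperbolic laws. Unless the noise is generalized logistic, we prove that the direction between two dependent variables is always identifiable. Nothing is assumed about the cause, the mechanisms, their finite number or the backward noise. For generalized logistic noise we list all reversible mixtures, except for the hyperbolic secant law and its skewed versions. These laws are true exceptions. Using Jacobi elliptic functions, we construct reversible mixtures with any prescribed numbers of forward and backward mechanisms, and two identifiable models whose equal mixture is not identifiable. The last example refutes the identifiability theorem of Hu et al. in the form given by its proof.

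## 1 Introduction

A functional causal model can orient the edge between two variables only if no model of the same class fits in the opposite direction. For the additive noise model (ANM) $Y=f(X)+\epsilon$ this is well understood. Hoyer et al. [5] derived a differential equation that every reversible ANM satisfies. Zhang and Hyvärinen [16] deduced, under smoothness assumptions, that its noise is Gaussian, log-gamma or generalized logistic. Peters et al. [14] extended the theory to graphs.

Hu et al. [6] let each observation be produced by one of finitely many hidden mechanisms. A backward model may then also use any number of mechanisms, which gives it much more freedom. The argument in [6] cuts the data into one block per backward mechanism and asserts that each block follows a forward mixture. Liu et al. [8] build on this argument. Work on mixtures of regressions [2, 7] identifies the components once the direction is given, and Mameche et al. [10] develop a score-based method for causal mixtures. We know of no published result that excludes, for a given noise law, all backward mixtures with arbitrary mechanisms and noise.

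We address two questions raised by [6]: 1) *identifiability:* for which noise laws can a mixture be reversed? 2) *correspondence:* when it can, must the forward and backward mechanisms pair off into reversible ANMs? Within the noise class of Definition 2, only generalized logistic noise allows reversal. The mechanisms must then pair off, unless the noise is a possibly skewed hyperbolic secant, in which case they need not.

The proof separates the mechanisms by following their singularities in the complex domain. It uses Prony's method and Abel's elimination method from web geometry [13]. Real singularities of a density play a related role in nonlinear ICA in [11].

Section 2 defines the model and states its identifiability, Section 3 constructs the exceptional mixtures, and Section 4 concludes. The main lemma is proved in the supplementary.

## 2 ANM Mixture Model

### 2.1 Model definition

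**Definition 1 (ANM-MM).** A forward ANM-MM is a representation
$$Y=f_\theta(X)+\epsilon,\qquad \Pr(\theta=c)=a_c>0,\quad c=1,\dots,C,\tag{1}$$
where $X,\theta,\epsilon$ are mutually independent and the mechanisms $f_c$ are Borel functions. A backward ANM-MM is a representation
$$X=g_\omega(Y)+\tilde\epsilon,\qquad \Pr(\omega=d)=b_d>0,\quad d=1,\dots,\tilde C,\tag{2}$$
with $Y,\omega,\tilde\epsilon$ mutually independent. Model (1) is *reversible* if $X$ and $Y$ are dependent and their joint law also admits (2).

We write $k,h,p,q$ for the densities of $\epsilon,\tilde\epsilon,X,Y$, and $\hat k(t)=\mathbb E e^{it\epsilon}$. The existence of $h$ and $p$ will be proved.

Let $S_\gamma=\{w\in\mathbb C:|\operatorname{Im}w|<\gamma\}$. The *width* of a density is the largest $\gamma$ such that it extends holomorphically to $S_\gamma$ and is bounded on every narrower strip. A point on an edge of the strip is *singular* if the density has no holomorphic extension to a neighborhood of that point.

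**Definition 2 (Admissible noise).** A density $k$ is admissible if:

1. it has finite positive width $\gamma$ and a singular point on the edge of $S_\gamma$;
2. for some $\eta,R>0$ it extends holomorphically to $S_{\gamma+\eta}\cap\{|\operatorname{Re}w|>R\}$, and is $O(|w|^{-1-\eta})$ there.

The Student, Cauchy, Pearson IV, generalized hyperbolic, Meixner and Johnson $S_U$ densities are admissible. So is a Gaussian contaminated by any positive amount of one of them. The Gaussian itself is not admissible, nor are densities with real singularities.

The *generalized logistic* densities are also admissible. Up to location and scale, they are
$$k_{\alpha,m}(w)\propto e^{\alpha w}(1+e^w)^{-m},\qquad 0<\alpha<m.\tag{3}$$
The logistic law is $k_{1,2}$. The hyperbolic secant law is $k_{1/2,1}$, and the other laws with $m=1$ are its skewed versions.

### 2.2 Causal inference: identifiability of ANM-MM

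Throughout, $u=e^x$ and $v=e^y$. A *bilinear law* is a probability density
$$P(x,y)\propto u^\beta v^\alpha\,(A_{00}+A_{10}u+A_{01}v+A_{11}uv)^{-m},\tag{4}$$
where the matrix $(A_{ij})$ is nonnegative and invertible. It is an ANM in both directions, with noises $k_{\alpha,m}$ and $k_{\beta,m}$ and mechanisms
$$e^{f}=\frac{A_{00}+A_{10}u}{A_{01}+A_{11}u},\qquad e^{g}=\frac{A_{00}+A_{01}v}{A_{10}+A_{11}v}.\tag{5}$$
Its marginals are
$$p\propto \frac{u^\beta(A_{00}+A_{10}u)^{\alpha-m}}{(A_{01}+A_{11}u)^{\alpha}},\qquad q\propto \frac{v^\alpha(A_{00}+A_{01}v)^{\beta-m}}{(A_{10}+A_{11}v)^{\beta}}.\tag{6}$$
These laws are known. They belong to Situation V of [16], and in the variables $(u,v)$ they have beta conditionals of the second kind [3].

**Lemma 1.** *If a reversible ANM-MM has admissible noise, the noise is generalized logistic. If moreover $m\ne1$, the mechanisms can be chosen analytic, and each pair $(X,f_c(X)+\epsilon)$ has the same marginals as $(X,Y)$ and, after affine changes of the two variables, a bilinear law.*

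*Sketch of proof.* A backward model forces all mechanisms to be analytic. A singular point $\zeta$ of $k$ makes the $c$th forward term singular along the complex curve $y=f_c(x)+\zeta$. Exactly one backward term must be singular along the same curve. Matching the two terms determines $f_c$, $p$ and $q$, unless $\zeta$ is a pole of order one or two. For poles, a residue computation shows that $k$ is quasi-periodic in the imaginary direction. The full proof is in the supplementary.

**Theorem 1.** *Let $k$ be admissible.*

*(a) A reversible ANM-MM with noise $k$ exists if and only if $k$ is generalized logistic.*

*(b) Let $k=k_{\alpha,m}$ with $m\neq1$. Up to affine changes of the two variables, the reversible laws are exactly the bilinear laws (4) and, when $\alpha=m/2$, the mixtures*
$$aP_0(x,y)+(1-a)P_0(x,-y),\qquad P_0\propto\Big(\cosh\tfrac{x+y}2+\varrho\cosh\tfrac{x-y}2\Big)^{-m},\tag{7}$$
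*with $0<a<1$ and $\varrho>1$.*

*Proof.* Part (a) follows from Lemma 1 and from (4) with all $A_{ij}>0$ and $0<\beta<m$.

The two components of (7) are bilinear laws with the same even marginals and the same even noises. Hence (7) is reversible.

Conversely, consider a reversible model. By Lemma 1, each $f_c$ is strictly monotone and $f_c(X)+\epsilon$ has the law of $Y$. Since $\hat k(t)\propto\Gamma(\alpha+it)\Gamma(m-\alpha-it)$ never vanishes, all $f_c(X)$ have the same law. Thus at most one mechanism increases and at most one decreases. If $C=1$ we are done.

Let $C=2$. The law of $X$ given $Y$ is then a mixture of two backward ANMs, one increasing and one decreasing. Comparing it with (2) by Lemma 4 of the supplementary shows that their noises are both finite mixtures of translates of $h$. They therefore have the same exponential rate in each tail. So the two bilinear laws have the same scale of $X$ and the same $\beta$.

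If the common range of $f_1,f_2$ were a half-line, exactly one of them would have a finite limit as $u\to0$. Then (6) would give $p$ two different orders at $u=0$. Hence all $A_{ij}$ are positive.

By (6), the exponent of $p$ at its negative singular point nearest to $u=0$ is $\alpha-m$ for the increasing mechanism and $-\alpha$ for the decreasing one. Thus $\alpha=m/2$, and the same argument for $q$ gives $\beta=m/2$. After translations the increasing component is $P_0$. Its mechanism $f_1$ is odd and $p$ is even, so $f_2=-f_1$. ∎

### 2.3 Identifiability of causal graphs

Theorem 1 places no condition on the cause or the mechanisms, so it remains applicable after conditioning on other variables.

**Corollary 1.** *Let $X_i=f_{i,\theta_i}(X_{\mathrm{pa}(i)})+\epsilon_i$ on a DAG $G$, with all $\theta_i,\epsilon_i$ independent and each $\theta_i$ finitely valued. Assume a strictly positive joint density and causal minimality. Suppose that the noise of every non-source node is admissible and not generalized logistic. Then no other causally minimal DAG admits such a representation, whatever its noises.*

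*Proof.* Let $G'$ be another one. We use the following result of [14, Section 3]. If a strictly positive density is Markov and causally minimal for two different DAGs, there are nodes $A,B$ with $A\to B$ in $G$ and $B\to A$ in $G'$ such that
$$S=(\mathrm{pa}_G(B)\setminus\{A\})\cup(\mathrm{pa}_{G'}(A)\setminus\{B\})$$
contains no descendant of $B$ in $G$ and no descendant of $A$ in $G'$.

Given almost any value of $S$, the pair $(A,B)$ follows an ANM-MM in both directions. Theorem 1 gives $A\perp\!\!\!\perp B\mid S$. By the Markov property and positivity, the law of $B$ given its parents in $G$ does not depend on $A$. This contradicts minimality. ∎

## 3 Reversible ANM-MMs by Conformal Mapping

### 3.1 Preliminaries

In this section $\epsilon$ and $\tilde\epsilon$ have the hyperbolic secant density $\pi^{-1}\operatorname{sech}w$.

**Jacobi functions.** Fix $H>0$. For $L>0$, choose the elliptic modulus whose quarter periods satisfy $\mathsf K'/\mathsf K=H/L$, and put
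$$\Lambda_L(t)=\log\operatorname{sc}(\mathsf Kt/L),\qquad \lambda_L(t)=-\log\operatorname{dn}(\mathsf Kt/L).$$
We use three classical facts [1].

- The function $\Lambda_L$ maps the rectangle $(0,L)\times(0,H)$ conformally onto $\{0<\operatorname{Im}y<\pi/2\}$, and maps the bottom side onto $\mathbb R$.
- On the top side, $\Lambda_L(t+iH)=\lambda_L(t)+i\pi/2$.
- On $\mathbb R$, the function $\lambda_L$ is analytic and even, with least period $2L$.

**Lemma 2.** *For real $t$, let $V=\Lambda_L^{-1}(\lambda_L(t)+\epsilon)\in(0,L)$. For every integer $n$,*
$$\mathbb E\cos(\pi nV/L)=\frac{\cos(\pi nt/L)}{\cosh(\pi nH/L)}.$$

*Proof.* We may assume $t\in[0,L]$. The function
$$t+i\tau\mapsto\frac{\cos(\pi nt/L)\cosh(\pi n(H-\tau)/L)}{\cosh(\pi nH/L)}$$
is harmonic on the rectangle. Its normal derivative vanishes on the left, top and right sides.

Transport it by $\Lambda_L$ and reflect it across $\operatorname{Im}y=\pi/2$. The images of the two upper corners are removable singularities. We obtain a bounded harmonic function on $\{0<\operatorname{Im}y<\pi\}$ with the same values on both edges. By the Poisson formula for this strip, its value at $w+i\pi/2$ is the integral of the edge values against $\pi^{-1}\operatorname{sech}(y-w)$. Take $w=\lambda_L(t)$. ∎

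### 3.2 The elliptic mixture model

Let $M,N$ be positive integers. Let $U$ be uniform on $(0,M)$, let $J$ be uniform on $\{1,\dots,N\}$, and let $\Delta$ be symmetric with finitely many values. With $U,J,\Delta,\epsilon$ independent, define
$$X=\Lambda_M(U),\qquad Y=\lambda_N\big(\Lambda_M^{-1}(X)+\theta\big)+\epsilon,\qquad\theta=\Delta+2J.\tag{8}$$
The mechanisms are nonlinear and differ only in a scalar parameter, as required in [6]. The densities of $X$, $Y$ and $\epsilon$ are positive and analytic.

**Theorem 2.**

*(a) Model (8) is reversible. A backward model is*
$$X=\lambda_M\big(\Lambda_N^{-1}(Y)+\tilde\Delta+2\tilde J\big)+\tilde\epsilon,$$
*where $\tilde\Delta$ has the law of $\Delta$, and $\tilde J$ is independent and uniform on $\{1,\dots,M\}$.*

*(b) For $\Delta=0$, the smallest possible numbers of forward and backward mechanisms are $N$ and $M$.*

*(c) Let $M=N=1$ and $0<t<1$. Let $\theta$ take the values $t$ and $-t$ with probabilities $a$ and $1-a$, where $0\le a\le1$. A backward ANM-MM exists if and only if $a=1/2$.*

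*Proof.* (a) Put $V=\Lambda_N^{-1}(Y)$. By Lemma 2,
$$\mathbb E[\cos(\pi nV/N)\mid U]=\frac{\mathbb E[\cos(\pi n(U+\Delta+2J)/N)\mid U]}{\cosh(\pi nH/N)}.$$
The average over $J$ vanishes unless $N$ divides $n$. Using the symmetry of $\Delta$, we find that $(U,V)$ has density
$$\frac1{MN}\Big(1+2\sum_{l\ge1}\frac{\mathbb E\cos(\pi l\Delta)}{\cosh(\pi lH)}\cos(\pi lt_1)\cos(\pi lt_2)\Big)\tag{9}$$
at $(t_1,t_2)\in(0,M)\times(0,N)$. The same computation for the stated backward model gives the same density. It is not constant because $\Delta$ is discrete, so $X$ and $Y$ are dependent.

(b) Two translates of $\lambda_L$ differ by a constant only if the shift is a multiple of $2L$. So the $N$ forward mechanisms have distinct derivatives, as do the $M$ backward ones. By Section A of the supplementary, the joint law determines both sets of derivatives.

(c) The case $a=1/2$ is covered by (a). Suppose that a backward model exists. We use (14) of the supplementary with $m=1$ and $\zeta=i\pi/2$, for a local inverse $\chi$ of a mechanism on which $U+\theta\in(0,1)$. It gives
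$$q(w+\zeta)\propto p(\chi(w))\chi'(w)=(\lambda_1^{-1})'(w)=(\Lambda_1^{-1})'(w+\zeta).$$
By analytic continuation $q\propto(\Lambda_1^{-1})'$, so $V$ is uniform and $\mathbb E\cos\pi V=0$. But Lemma 2 gives
$$\mathbb E\cos\pi V=\frac{2(1-2a)\sin\pi t}{\pi\cosh\pi H}.$$
Hence $a=1/2$. ∎

### 3.3 Correspondence between mechanisms

**Pooling can destroy identifiability.** In Theorem 2(c), each of the two ANMs is identifiable against every finite backward mixture. Their equal mixture is reversible. By part (b), counting mechanisms cannot resolve such ambiguities, since either direction may need fewer.

**The theorem of Hu et al.** The proof of [6, Theorem 1] asserts that the data produced by one backward mechanism follow a forward ANM-MM. For the equal mixture this is false, by part (c) with the variables exchanged.

The conclusion of that proof also fails. Its differential equations express that
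$$\partial_x\big(\partial_x\partial_y\log P\,/\,\partial_x^2\log P\big)=0,$$
where $P$ is the joint density under some reweighting of the forward mechanisms. For a positive analytic density, this equation makes $\partial_x\log P$ a function of $x-g(y)$ for some $g$, and so yields a single backward ANM. In our example no reweighting has one. Unequal weights admit no backward model, and equal weights need two backward mechanisms with distinct derivatives.

**Skewed noise.** One-to-one correspondence fails for every $k_{\alpha,1}$. The density
$$P(x,y)\propto\frac{e^{\alpha y}\cosh x}{\sinh^2x+2+e^y(\sinh^2x+3)}$$
is a single forward ANM with noise $k_{\alpha,1}$. Define $g>0$ by $\cosh^2g=(2+3e^y)/(1+e^y)$. The identity
$$\operatorname{sech}(x-g)+\operatorname{sech}(x+g)=\frac{2\cosh x\cosh g}{\sinh^2x+\cosh^2g}$$
shows that $P$ is a backward mixture with the two mechanisms $\pm g$. So the condition $m\ne1$ in Theorem 1(b) is sharp.

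## 4 Conclusion

For admissible noise, the causal direction of an ANM-MM is identifiable unless the noise is generalized logistic, and this extends to causal graphs. When $m\neq1$, a reversible mixture consists of one or two reversible ANMs. When $m=1$, mixing creates non-identifiable models that no component-by-component analysis can detect. We do not claim that our examples exhaust the case $m=1$. Entire noise densities, including the Gaussian, and densities with real singularities are not treated here.

# Supplementary

Sections A and B assume only that the model is reversible and that $k$ has finite positive width $\gamma$. This will let us exchange $X$ and $Y$ in Section C. We write $T=f_\theta(X)$ and $\tilde T=g_\omega(Y)$. A *branch* of a function is an analytic continuation of it within the domain under discussion. The symbol $\propto$ allows complex constants.

## A Regularity of Reversible Models

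**Lemma 3.** *Let $\Omega\supset\mathbb R$ be a domain. Let $\Phi(s,y)$ be continuous on $[-s_0,s_0]\times\Omega$ and holomorphic in $y$, with $\Phi(0,\cdot)\not\equiv0$. Suppose that for almost every real $y$,*
$$\Phi(s,y)=\Phi(0,y)\sum_db_de^{isg_d(y)},$$
*where the sum is finite, $b_d>0$ and $g_d(y)\in\mathbb R$. Then the weights and functions can be rechosen so that the $g_d$ are distinct real-analytic functions on $\mathbb R$ and are the roots of a monic polynomial with coefficients holomorphic in $\Omega$. The formula persists under continuation in $\Omega$.*

*Proof.* Let $n$ be the largest number of distinct values that the $g_d(y)$ take on a set of positive measure. The distributions $\partial_s^l\Phi(\cdot,y)$, $0\le l\le n$, are linearly dependent for almost every real $y$. The first $n$ are independent on a set of positive measure.

Pair them with $n$ suitable test functions and apply Cramer's rule. This gives a monic polynomial $\Pi(z,y)$ of degree $n$, meromorphic in $y$, such that $\Pi(-i\partial_s,y)\Phi=0$ for almost every real $y$. By the identity theorem this holds off a discrete subset of $\Omega$. The roots $z_r$ are generically simple, so
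$$\Phi(s,y)=\Phi(0,y)\sum_rw_r(y)e^{isz_r(y)}$$
with locally holomorphic $w_r$. Near a generic real point, $w_r$ is almost everywhere a subset sum of the $b_d$. So it is a positive constant.

We show that $\Pi$ has no poles. Since $w_r>0$, the power sums $\sum_r w_rZ_r^l$, $1\le l\le n$, vanish simultaneously only at $Z=0$. By homogeneity,
$$\max_r|Z_r|\le\mathrm{const}\cdot\max_{l\le n}\Big|\sum_rw_rZ_r^l\Big|^{1/l}.$$
Taking $Z_r=e^{\pm is_0z_r/n}$ gives $\operatorname{Im}z_r=O(|\log|y-y_0||)$ near every $y_0\in\Omega$. This excludes negative exponents in the Puiseux series of $z_r$.

All roots are real for real $y$. By Rellich's theorem [15], the roots of such a polynomial can be labeled analytically along $\mathbb R$. ∎

**Lemma 4.** *Let $\Psi(s,y)=\sum_{r=1}^nA_r(s)e^{is\varphi_r(y)}$. Here the $A_r$ are continuous, and the $\varphi_r$ are holomorphic near $y_0$ with distinct derivatives at $y_0$.*

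*(a) If $\Psi\equiv0$, then all $A_r\equiv0$.*

*(b) If $\Psi$ is bounded for real $s$ and $y$ near $y_0$, then each $A_r(s)e^{is\varphi_r(y_0)}$ is bounded.*

*Proof.* Differentiate $l=0,\dots,n-1$ times in $y$. This gives a linear system for the quantities $A_r(s)e^{is\varphi_r(y_0)}$. Its entries are polynomials in $s$ of the form $(is\varphi_r'(y_0))^l+O(s^{l-1})$. By the Vandermonde determinant, the matrix is invertible for all but finitely many $s$, and its inverse is bounded as $|s|\to\infty$. Part (a) follows, and part (b) follows from Cauchy's estimates. ∎

Let $\hat h$ be the characteristic function of $\tilde\epsilon$, and put
$$F_s(y)=\mathbb E[e^{isX}k(y-T)].$$
This is the density of the measure $\mathbb E[e^{isX};Y\in dy]$. By (2), it equals $\hat h(s)q(y)\sum_d b_de^{isg_d(y)}$ for almost every real $y$. Apply Lemma 3 to $F_s/\hat h(s)$ on $S_\gamma$, for small $s$.

Call two mechanisms *parallel* if they differ by a constant. Choose a representative $g_j$ of each parallel class. Let $\rho_j$ be the finitely supported measure recording the offsets and weights in that class, and put $\hat h_j=\hat h\hat\rho_j$. Then
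$$F_s(y)=q(y)\sum_j\hat h_j(s)e^{isg_j(y)},\qquad s\in\mathbb R,\ y\in S_\gamma.\tag{10}$$
By Lemma 4(a), the joint law determines the derivatives $g_j'$, and it determines the kernels $h_j$ up to translation.

By Lemma 4(b) and the evenness of $|\hat h_j|$, at a generic $y\in S_\gamma$ we have
$$|\hat h_j(s)|=O\big(e^{-|s|\,|\operatorname{Im}g_j(y)|}\big).$$
Some $g_j$ is nonconstant, because $X$ and $Y$ are dependent. For that class, $\hat h\hat\rho_j$ decays exponentially.

Suppose $\rho_j$ has $n$ atoms. The Turán–Nazarov inequality [12] states that
$$\sup_I|\hat\rho_j|\le(\mathrm{const}\cdot|I|/|E|)^{n-1}\sup_E|\hat\rho_j|$$
for every interval $I$ and measurable $E\subset I$. The left side is bounded below uniformly over unit intervals. So $|\hat\rho_j|^{-1/n}$ has uniformly bounded integrals over unit intervals. Since $|\hat h|\le|\hat h_j|^{1/n}|\hat\rho_j|^{-1/n}$, the function $e^{\eta|s|}\hat h(s)$ is integrable for some $\eta>0$.

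Thus $h$ and $p$ exist and have positive width. Let $\delta_j\in(0,\infty]$ be the width of $h_j=h*\rho_j$. By the bound on $\hat h_j$ and the open mapping theorem, every branch of $g_j$ maps $S_\gamma$ into $S_{\delta_j}$.

The maximum of $|\operatorname{Im}g_j|$ over all branches is subharmonic and vanishes on $\mathbb R$. When $\delta_j$ is finite, the Phragmén–Lindelöf principle gives
$$|\operatorname{Im}g_j(y)|\le(\delta_j/\gamma)\,|\operatorname{Im}y|,\qquad\text{hence } |g_j'|\le\delta_j/\gamma\text{ on }\mathbb R.\tag{11}$$

Since $h$ has positive width, Lemma 3 also makes the forward mechanisms analytic. Group them into classes, with representatives $f_i$ and kernels $k_i=k*\sigma_i$. The joint density satisfies
$$p(x)\sum_ik_i(y-f_i(x))=q(y)\sum_jh_j(x-g_j(y)),\qquad x\in\mathbb R,\ y\in S_\gamma.\tag{12}$$

## B Matching of Singularities

**Lemma 5.** *Let $\zeta$ be a singular point of $k_i$ on the upper edge of $S_\gamma$. Let $x_0$ be real with $f_i'(x_0)\neq0$, and let $\chi$ be the local inverse of $f_i$ there. Then there are an index $j$ and a point $\xi$ on an edge of $S_{\delta_j}$ such that $g(y)=\chi(y-\zeta)-\xi$ is a branch of $g_j$. Moreover,*
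$$p(x)k_i(y-f_i(x))-q(y)h_j(x-g(y))\tag{13}$$
*extends holomorphically near some point of the curve $\Gamma=\{x=\chi(y-\zeta),\ y\in S_\gamma\}$.*

*Proof.* Only finitely many constants $\xi$ can make $\chi(y-\zeta)-\xi$ a root of $\Pi$. Let $\varepsilon>0$ be smaller than every nonzero distance from one of them to an edge of some $S_{\delta_j}$.

Take a disc $D_1$ centered at $x_0$, of diameter less than $\varepsilon$, on which $p$ and all forward mechanisms are holomorphic and $\operatorname{Re}f_i'\ne0$. Take a disc $D_2\subset S_\gamma$ with $\chi(D_2-\zeta)\subset D_1$ on which all branches are single-valued. Continue (12) to $y\in D_2$.

*Step 1: each term can be continued separately.* Each term is $p$ or $q$ times a germ $\varphi(\tau)$, where $\tau$ has the form $y-f(x)$ or $x-g(y)$. The level curves of $\tau$ form a foliation. Two terms share a foliation only if one is forward, one is backward, and $f'g'\equiv1$.

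We use Abel's method over the field of meromorphic functions on $D_1\times D_2$. Fix one foliation. Divide the identity by the coefficient of a term on another foliation, and differentiate along that other foliation. This removes the term and creates no new term on its foliation. On the fixed foliation it raises the order of differentiation by one and multiplies the leading coefficients by a common nonzero factor. Repeat, removing the other foliations one at a time.

If the fixed foliation carries one germ, we have expressed some $\varphi^{(n)}$ linearly through lower derivatives. If it carries two, we have expressed $\varphi_1^{(n)}-(q/p)\varphi_2^{(n)}$ in this way. Differentiating along the fixed foliation then expresses $\varphi_2^{(n)}$, and hence $\varphi_1^{(n)}$. Here $q/p$ is not constant along the leaves, since otherwise $p'/p$ would be constant.

So each germ is a component of a solution of a linear differential system with meromorphic coefficients. It continues along every path in $D_1\times D_2$ that avoids a fixed analytic curve $Z$.

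*Step 2: only two terms can be singular along $\Gamma$.* Choose a generic point $(x_1,y_1)\in\Gamma$ with $y_1\in D_2$. Then $p(x_1)\ne0$, the curve $Z$ meets $\{y=y_1\}$ discretely, and $Z\subset\Gamma$ near the point. Also, each $\tau$ is either constant on $\Gamma$ or has a level curve transversal to $\Gamma$ there.

Continue the identity vertically from $(\operatorname{Re}x_1,y_1)$ towards $(x_1,y_1)$, making small detours around $Z$. Since $\operatorname{Re}f_i'\neq0$, the argument of $k_i$ stays in $S_\gamma$ and tends to $\zeta$.

A transversal term extends holomorphically to the endpoint. Indeed, take local coordinates $(\tau,z)$ with $\Gamma=\{z=0\}$. Continuing along a line $z=\mathrm{const}\neq0$ extends $\varphi$ to the whole $\tau$-disc.

Among the forward terms, only the $i$th has $\tau$ constant on $\Gamma$. Among the backward terms, at most one does. Since $k_i$ is singular at $\zeta$, this backward term exists and is singular, and (13) is holomorphic.

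The argument of $h_j$ has moved from a point of $S_{\delta_j}$ to $\xi$ along a vertical segment shorter than $\varepsilon$. If $\xi$ were not on the edge, the choice of $\varepsilon$ would put the whole path inside $S_{\delta_j}$, where $h_j$ is regular. So $\xi$ is on the edge and is approached from inside. ∎

**Differential relations.** Put $f=f_i$ and $\phi(z)=k_i(\zeta+z)$. Use the coordinates $w=f(x)$ and $z=y-w-\zeta$, and define
$$\ell(w)=\frac1{\chi'(w)},\qquad\psi_1(w)=\frac{p'}p(\chi(w)),\qquad\psi_2(w)=\ell(w)\frac{q'}q(w+\zeta).$$
Divide (13) by $q$ and apply $\partial_x+g'(y)^{-1}\partial_y$, which annihilates the backward term. We find that
$$\big(\ell(w+z)-\ell(w)\big)\phi'(z)+\big(\psi_1(w)-\psi_2(w+z)\big)\phi(z)$$
is holomorphic at $z=0$, for $w$ in an open set.

The mechanism $f$ is not affine. Otherwise $\ell$ is constant, and the singularity of $\phi$ forces $\psi_1=\psi_2$. That is, $q(w+\zeta)\propto p(\chi(w))$. Then $q$ is bounded on the closed strip and has constant argument on each edge. Repeated Schwarz reflection makes it a bounded entire function, which is impossible for a density.

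So, for generic $w$, the function $z\phi'+r\phi$ is holomorphic, where
$$r=z\,\frac{\psi_1(w)-\psi_2(w+z)}{\ell(w+z)-\ell(w)}=m-\kappa z-\kappa_2z^2+\cdots.$$
If another holomorphic germ $r^*$ has the same property, then $(r-r^*)\phi$ is holomorphic. Thus, if $\phi$ is not meromorphic, it determines all coefficients of $r$. If $\phi$ has a pole of order $n$, it determines the first $n$ coefficients, and $m=n$. The coefficients so determined depend on neither $w$ nor $x_0$.

Comparing powers of $z$ in the definition of $r$ gives
$$\psi_1-\psi_2=m\ell',\qquad-\psi_2'=\tfrac m2\ell''-\kappa\ell',\qquad-\tfrac12\psi_2''=\tfrac m6\ell'''-\tfrac\kappa2\ell''-\kappa_2\ell'.$$
The first equation always yields
$$q(w+\zeta)\propto p(\chi(w))\,\chi'(w)^m.\tag{14}$$
Unless $\zeta$ is a simple pole, the second can be integrated. For some constant $\tilde\kappa$,
$$\frac{p'}p=\frac m2\frac{f''}{f'}+\kappa f'+\tilde\kappa,\qquad\frac{q'}q=\frac m2\frac{g''}{g'}+\tilde\kappa g'+\kappa.\tag{15}$$
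Unless $\zeta$ is a pole of order at most two, the third gives
$$m\ell'''=-12\kappa_2\ell'.\tag{16}$$
These identities persist under analytic continuation. From now on we rescale $Y$ so that $\gamma=\pi$.

**Lemma 6.**

*(a) If $\zeta$ is not a pole of order at most two, then $e^g$ is a Möbius function of $v$ after a rescaling of $X$.*

*(b) Suppose that $\zeta$ is not a simple pole and that $e^g$ is Möbius. Then $p,q$ are the marginals of a bilinear law with mechanism $f+\operatorname{Re}\zeta$ and parameters $m$, $\alpha=m/2+\kappa$ and $\beta=m/2+\tilde\kappa$.*

*Proof.* (a) Suppose first that $m=0$. Since $f'$ is real and nonconstant, (15) shows that $\kappa$ and $\tilde\kappa$ are real. As $p'$ takes both signs, there is an $x_0$ with $|\kappa f'(x_0)|>|\tilde\kappa|$.

Apply Lemma 5 at this $x_0$. Equality holds in the first bound of (11) at the edge point $f(x_0)+\zeta$. So $|g'|\ge\delta_j/\gamma$ there, that is, $|f'(x_0)|\le\gamma/\delta_j$. By the second bound, $|\tilde\kappa g_j'|<|\kappa|$ on $\mathbb R$. Then (15) makes $q$ monotone, which is impossible.

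Hence $m\ne0$. By (16), the nonconstant function $1/g'(y)=\ell(y-\zeta)$ is a polynomial or has the form $A+Be^{\mu y}+B'e^{-\mu y}$. It is real on $\mathbb R$ and on $\mathbb R+i\pi$, so it has period $2\pi i$. Thus
$$1/g'=A+Bv^n+B'v^{-n}$$
for an integer $n\ge1$.

In $S_\pi$, the function $g$ is locally bounded and $\operatorname{Im}g$ is bounded. Therefore $1/g'$ is not a monomial, has no zero in $S_\pi$, and has no double zero on the edge. So its zeros in $v\in\mathbb C\setminus\{0\}$ exist and are simple and negative. This forces $n=1$, and integration proves (a).

(b) Write $e^g=G(v)$, and absorb $\operatorname{Re}\zeta$ into $f$. Lemma 5 gives $u=e^\xi G(-e^{f(x)})$ for all real $x$. So $e^\xi$ is real. It is negative, because $G$ is injective and maps positive numbers to positive numbers. After adding a constant to $g$, we obtain (5). At most one $A_{ij}$ vanishes, since $f$ is not affine.

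Integrating (15) gives (6). As $p$ and $q$ are real, so are the exponents. If all $A_{ij}>0$, integrability of $p$ and $q$ gives $0<\alpha,\beta<m$. If $A_{11}=0$, it gives $\alpha,\beta>0$ and $\alpha+\beta<m$. The remaining cases reduce to this one by reflections. In each case (4) is integrable and has marginals $p,q$. ∎

**Lemma 7.** *If $f_i$ is nonconstant, $k_i$ has at most one singular point on the upper edge.*

*Proof.* Suppose that $\zeta$ and $\zeta+t$ are singular, with $t\neq0$ and exponents $m$ and $m^*$. Applying (14) twice with the same $\chi$ gives
$$q(y+t)\propto q(y)\,g'(y)^{m^*-m}.$$
If $m=m^*$, this contradicts the integrability of $q$.

Suppose that one of the points, say $\zeta$, is not a pole of order at most two. By Lemma 6, $q'/q$ and $g''/g'$ are meromorphic with the same nonempty set $E$ of poles, and $E$ has at most two real parts. Taking logarithmic derivatives gives $E-t\subset E$, which is impossible.

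In the remaining case we may take $m=2$ and $m^*=1$. By (15), $q(y)\propto g'e^{\kappa y+\tilde\kappa g}$, so $q(y+t)\propto e^{\kappa y+\tilde\kappa g}$. Hence
$$q'(y+t)=\kappa q(y+t)+\mathrm{const}\cdot q(y).$$
Then $\hat q$ times a nonzero entire function vanishes identically. This contradicts $\hat q(0)=1$. ∎

**Lemma 8.** *Suppose that the kernels of all nonconstant forward classes are multiples of translates of one function. Suppose that its modulus is comparable to $|w-\zeta|^{-m}$ near $\zeta$, with $m>0$, and is bounded on the rest of the upper half of $S_\pi$. Then no forward mechanism is constant.*

*Proof.* Suppose there is a constant class, with representative $f_0=0$ and kernel $k_0$. Let $k_1$ be the kernel of a nonconstant class. Since $k_0*\sigma_1=k_1*\sigma_0$, there are an edge point $y_*$ and a sequence $t_n\downarrow0$ such that $|k_0(y_n)|\gtrsim t_n^{-m}$ at $y_n=y_*-it_n$.

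For nonconstant $f_i$, the variable $f_i(X)$ has no atoms. Dominated convergence gives
$$F_s(y_n)=\hat p(s)k_0(y_n)+o(t_n^{-m}).$$
Dividing by $\hat h(s)F_0(y_n)$, we get $\sum_db_de^{isg_d(y_n)}\to\mathbb Ee^{is\tilde T}$ for small $s$.

Form Toeplitz matrices of size $\tilde C+1$ from the values at multiples of a small $s_1>0$. Those of the left side are singular, so the limiting one is too. Thus $e^{is_1\tilde T}$ takes at most $\tilde C$ values. This is impossible, because some $g_d$ is analytic and nonconstant. ∎

## C Poles

From now on $k$ is admissible, so its singular points on the upper edge form a nonempty compact set. In a finite mixture of translates of $k$, the leftmost and rightmost singular points cannot cancel. By Lemma 7, $k$ therefore has exactly one singular point on the upper edge, and no two nonconstant mechanisms are parallel. We translate the noise so that this point is $\zeta=i\pi$.

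**Lemma 9.** *If $\zeta$ is a simple pole, then $k=k_{\alpha,1}$ for some $\alpha$. If it is a double pole, then*
$$k(w)=\frac{e^{\alpha w}(A+Be^w)}{(1+e^w)^2},\qquad0<\alpha\le1,\quad A,B\ge0,\quad A\ne B.\tag{17}$$

*Proof.* Let $m$ be the order of the pole. Shrinking $\eta$, we may assume that $k$ is meromorphic in $S_{\pi+\eta}$, with poles only at $\pm\zeta$.

Suppose that two local inverses of mechanisms, defined near the same real $w$, differ by a constant $t$. Then (14) gives $p(x+t)\propto p(x)$, so $t=0$. Thus, by Lemma 5, distinct local inverses give distinct roots of $\Pi$.

Consequently every regular value has at most $\tilde C$ preimages. Each mechanism therefore has limits, possibly infinite, at $\pm\infty$. Choose a point in the range of a nonconstant mechanism that is neither a critical value nor such a limit for any mechanism. For a small interval $I$ around it, the preimage of $I$ consists of finitely many arcs $\chi_l(I)$.

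Let $F_s^+(y)=\mathbb E[e^{isX}k(y-T)]$ for $\pi<\operatorname{Im}y<\pi+\eta$. Deforming the $x$-contour near these arcs extends both $F_s$ and $F_s^+$ across $I+\zeta$. Their difference is a sum of residues, which by (13) can be computed from the backward terms. This gives
$$F_s^+(w+\zeta)-F_s(w+\zeta)=q(w+\zeta)\sum_lR_l(s)e^{is\chi_l(w)},\qquad w\in I,\tag{18}$$
where each $R_l$ is a polynomial of degree $m-1$ that does not depend on $w$.

At $s=0$ we obtain $F_0^+(w+\zeta)=\mathrm{const}\cdot q(w+\zeta)$. By (14), $q(w+\zeta)$ has constant argument on $I$. It is therefore a constant multiple of its conjugate $q(w-\zeta)$. So, for some constant $\Theta$, the function
$$D(y)=k(y+2\pi i)-\Theta k(y)$$
satisfies $\mathbb E D(y-T)=0$ on a horizontal line slightly above $\operatorname{Im}y=-\pi$.

The function $D$ is integrable on this line, and $\mathbb Ee^{itT}\ne0$ for small $t$. So $\int D(y)e^{ity}dy=0$ for small $t$. By the residue theorem, this integral equals $(e^{2\pi t}-\Theta)\hat k(t)$ plus an entire function of $t$.

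It follows that $\hat k$ is analytic at $0$. A characteristic function that is analytic at $0$ is analytic on all of $\mathbb R$ [9, Ch. 7]. Hence the integral vanishes for all $t$, and $D=0$.

Since $|k(w+i\pi)|=|k(w-i\pi)|$ for real $w$, we can write $\Theta=e^{2\pi i\alpha}$ with $0<\alpha\le1$. Then $e^{-\alpha w}(1+e^w)^mk(w)$ is a holomorphic function of $e^w\in\mathbb C\setminus\{0\}$. By the decay of $k$, it is a polynomial of degree less than $m-\alpha$. ∎

**Lemma 10.** *If $\zeta$ is a double pole, then after a rescaling of $X$ every $e^{f_c}$ and $e^{g_d}$ is Möbius.*

*Proof. Step 1: the backward noise can be taken of the form (17).* Apply Lemma 3 on a domain that crosses $I+\zeta$. After shrinking $I$, all $g_j$ are analytic on $I+\zeta$. We have $F_s^+(w+\zeta)=\Theta F_s(w-\zeta)$. Thus (10) and (18) give, for a constant $\vartheta$ of modulus one,
$$\sum_j\hat h_j(s)\Big(\vartheta e^{is\overline{g_j(w+\zeta)}}-e^{isg_j(w+\zeta)}\Big)=\sum_lR_l(s)e^{is\chi_l(w)}.$$
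Lemma 4(a) isolates the terms parallel to $\chi_1$. For the matching class $j$,
$$\hat h_j(s)\big(\vartheta e^{-is\bar\xi}-e^{-is\xi}\big)=R_1(s).$$

Rescale $X$ and translate $h_j$ so that $\xi=\pm i\pi$. Then $\hat h_j$ is a polynomial of degree one divided by $\sin\pi(\beta+is)$, with $0<\beta\le1$. For $\beta<1$, the Fourier transform of $e^{\beta w}/(1+e^w)$ is $\pi/\sin\pi(\beta+is)$, so $h_j$ has the form (17). For $\beta=1$ we get $\hat h_j\propto s/\sinh\pi s$. Then $h_j$ is logistic, and again has the form (17).

Since $h*\rho_j=h_j$ has exponential moments, $\hat h$ is holomorphic in a strip around $\mathbb R$. In a thin such strip $\hat h_j$ has no zeros, so neither does $\hat\rho_j$. Hurwitz's theorem, applied to limits of translates of $\hat\rho_j$, shows that $|\hat\rho_j|$ is bounded below on $\mathbb R$. Hence $h$ has width $\pi$, and Sections A and B apply with the variables exchanged.

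The identity $h_{j'}*\rho_j=h_j*\rho_{j'}$ shows that every $h_{j'}$ has a singular point on the upper edge. If $g_{j'}$ is nonconstant, this point is unique by Lemma 7. Comparing singular parts then shows that $\rho_{j'}$ is a multiple of a translate of $\rho_j$. Lemma 8 now excludes constant mechanisms in both directions. We may therefore take $h\propto h_j$ as the backward noise, with no two mechanisms parallel.

*Step 2: both noises are generalized logistic.* For (17) we have
$$k(\pm\zeta+z)\propto z^{-2}(1+\kappa z+\cdots),\qquad\kappa=\alpha-1+\frac B{B-A}\in\mathbb R.$$
Define $\tilde\kappa$ in the same way from $h$. The ratio of the two terms in (13) is $1+O(z^2)$. Taking its logarithmic derivative in $x$ on $\Gamma$ gives the first equation of (15) with this $\tilde\kappa$. Together with the exchanged statement, this yields
$$p\propto|f_c'|e^{\kappa f_c+\tilde\kappa x},\qquad q\propto|g_d'|e^{\kappa y+\tilde\kappa g_d}\qquad\text{for all }c,d.\tag{19}$$
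Since $p,q>0$, all mechanisms are monotone. By (11), $|f_c'|\le1$ and $|g_d'|\le1$.

Put $K(w)=e^{-\kappa w}k(w)$ and $\tilde K(w)=e^{-\tilde\kappa w}h(w)$. Dividing (12) by $e^{\kappa y+\tilde\kappa x}$ gives, with positive constants $a_c^*$ and $b_d^*$,
$$\Xi(x,y):=\sum_ca_c^*|f_c'(x)|K(y-f_c(x))=\sum_db_d^*|g_d'(y)|\tilde K(x-g_d(y)).\tag{20}$$
If $AB=0$, then $K\propto e^w/(1+e^w)^2$. If $AB>0$, then $\kappa\notin[\alpha-1,\alpha]$, so $K$ grows exponentially at one end and is bounded at the other. The same alternative holds for $\tilde K$.

Suppose one of them is unbounded. By (20), both are. After reflections, $K(w)\asymp e^{-\mu w}$ at $-\infty$ and $\tilde K(w)\asymp e^{\tilde\mu w}$ at $+\infty$, with $\mu,\tilde\mu>0$. Evaluating (20) at $x=0$ and at $y=0$ gives
$$e^{-\mu y}\lesssim1+\max_d|g_d'(y)|e^{-\tilde\mu g_d(y)}\quad(y\to-\infty),$$
$$e^{\tilde\mu x}\lesssim1+\max_c|f_c'(x)|e^{\mu f_c(x)}\quad(x\to+\infty).$$
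Since the mechanisms are 1-Lipschitz, $\mu=\tilde\mu$. Moreover, for each very negative $y$, some $d$ satisfies $|g_d'(y)|\asymp1$ and $g_d(y)=y+O(1)$. The analogous statement holds for large $x$.

By (19), $q\asymp e^{(\kappa+\tilde\kappa)y}$ at $-\infty$ and $p\asymp e^{(\kappa+\tilde\kappa)x}$ at $+\infty$. These cannot both be integrable. Hence $K\propto\tilde K\propto e^w/(1+e^w)^2$, and $|\kappa|,|\tilde\kappa|<1$.

*Step 3: the mechanisms are Möbius.* By (20), $\Xi$ is analytic and is rational of bounded degree in $u$ and in $v$ separately. Such a function is rational in $(u,v)$ [4, Ch. IX].

Put $E_c=e^{f_c}$. For $u>0$, the poles of $\Xi$ in $v$ are the points $-E_c(u)$. So each $E_c$ is algebraic, and its conjugates come from other mechanisms. For $v>0$, all poles in $u$ are real. The coefficient of $(v+E_c)^{-2}$ is a negative constant times $|f_c'|E_c^2$. Conjugation respects this coefficient, so conjugate mechanisms are monotone in the same direction.

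By (19), every $z_c=1/f_c'$ solves
$$z'+(p'/p-\tilde\kappa)z=\kappa.$$
So does the average $z_*$ of the conjugates of $z_1$, which is a real rational function of $u$. We claim that $z_1$ is rational in $u$.

If $\kappa=0$, the conjugates of $z_1$ are positive multiples of it. So $z_1$ is a multiple of $z_*$.

If $\kappa\ne0$, the homogeneous equation is solved by $z_1E_1^{-\kappa}$. Thus
$$1-z_*/z_1=t\,E_1^{-\kappa}$$
for a real constant $t$. The left side is a real rational function of $(u,E_1)$. Move along the algebraic curve so that $E_1$ passes through the upper half-plane to a generic negative value. There $v=-E_1>0$, so $u$ is real, and hence so is $te^{-i\pi\kappa}$. Since $0<|\kappa|<1$, this forces $t=0$ and proves the claim.

All conjugates of $f_1$ therefore have the same derivative. As no two mechanisms are parallel, $E_1$ is rational. The same holds for every $E_c$ and, by symmetry, for every $G_d=e^{g_d}$. By Lemma 5, each $c$ has a $d$ with $G_d(-E_c(u))=-u$, so $E_c$ has degree one. By symmetry, so does each $G_d$. ∎

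## D Proof of Lemma 1

If $\zeta$ is a simple pole, Lemma 9 gives $k=k_{\alpha,1}$.

Otherwise, by Lemmas 6(a) and 10, Lemma 6(b) applies to every nonconstant mechanism. The parameters $m>0$ and $\alpha$ are the same for all of them, because they are determined by the singularity of $k$. Thus
$$q=k_{\alpha,m}*\nu_c,$$
where $\nu_c$ is the law of $f_c(X)$.

Next, $|\phi(z)|\asymp|z|^{-m}$ near $0$. Indeed, $\phi$ satisfies $z\phi'+r\phi=b$ with $b$ holomorphic and $r(0)=m>0$. This equation has a holomorphic solution, and its homogeneous solutions are multiples of $z^{-m}$ times a nonvanishing holomorphic function. The multiple occurring in $\phi$ is nonzero, because $\phi$ is singular.

Lemma 8 now shows that no mechanism is constant. Averaging over $c$ gives
$$k_{\alpha,m}*\nu=q=k*\nu,$$
where $\nu$ is the law of $T$. So $\hat k=\hat k_{\alpha,m}$ near $0$. Since $k_{\alpha,m}$ has exponential moments, $k=k_{\alpha,m}$. The bilinear law supplied by Lemma 6(b) is therefore the law of $(X,f_c(X)+\epsilon)$. ∎
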